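# Topology Inference with Dependent Siblings: Jump Independence over Any Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a jump independent model, a router may correlate the symbols it sends to its children in any way. These models were introduced for packet loss. We treat them over any finite alphabet common to all nodes, assuming first that the joint matrix of the source and each receiver is invertible. We classify the trees whose rank constraints the observed law satisfies. Every ambiguity among the finest such trees comes from an associative algebra, and every unital associative algebra of the right dimension occurs.

For bounded degree, we give an algorithm that is polynomial in the number $m$ of receivers and in the norms of the inverse matrices. Under a gap condition it finds a finest tree, from a number of probes logarithmic in $m$. With no gap condition it still learns the observed law in total variation. The main tool bounds the distance between models on different trees by their small marginals. For binary trees over a fixed alphabet, quantitative nonsingularity of adjacent links gives polynomial-time learning at any depth.

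## 1. Multicast Tomography

### Definitions and notation

A source $0$ sends probes down a tree $T$. The source has one child. Every other non-leaf node $v$ is a *router*, with a set $c(v)$ of between $2$ and $d$ children; we say that $T$ has *degree at most $d$*. The $m\ge2$ leaves form the receiver set $R$. The receivers below $v$ form its *cluster* $R(v)$. Two sets *overlap* if they intersect and neither contains the other.

Each node holds a symbol $X_v$ from an alphabet $\Omega$ of size $q\ge2$. We observe $(X_0,X_R)$, whose law is $P$. Marginals are written $P_0$, $P_{0i}$, $P_{0U}$.

**Definition (Jump independent model).** The symbols are generated from the top down. The child of the source draws its symbol from a kernel given $X_0$. At each router $v$, the whole vector $X_{c(v)}$ is drawn from an arbitrary kernel given $X_v$, using fresh randomness.

We abbreviate this to JI. The *classical* case has product kernels. For $\Omega=\{0,1\}$ with $0$ absorbing, we get the JI loss models of Bowden and Veitch [1]. Larger alphabets describe delay classes or congestion marks. Binary JI models are also the bifurcating Markov chains of cell lineage studies [2].

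**Definition (Regular law).** $P$ is *regular* if each $q\times q$ matrix $P_{0i}$, $i\in R$, is invertible. We let $\kappa$ be an upper bound on the $\ell_1\to\ell_1$ norms of the inverses.

For loss, take $X_0$ uniform, with $0$ meaning that no probe is sent. Then $\kappa=2/\min_i p_i$ will do, where $p_i$ is the probability that a probe reaches $i$. Regularity therefore excludes only receivers that never receive.

**Definition (Modules and fitting trees).** A nonempty set $B\subseteq R$ is a *module* if $P$, arranged as a matrix with rows $X_B$ and columns $(X_0,X_{R\setminus B})$, has rank at most $q$. A tree *fits* $P$ if all its clusters are modules. It is *finest* if no further module can be added as a cluster.

The true tree fits, because $X_v$ separates $R(v)$ from the other observed nodes. The star always fits, so the natural targets are the finest fitting trees. A binary true tree is one of them.

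### Previously

For classical models, pairs of observed nodes determine the topology under mild nondegeneracy. This holds for loss [3] and for general alphabets [4, 5]. Mossel and Roch [6] learn classical binary trees in polynomial time when the link determinants are bounded away from $0$ and $1$. Choo, Dagan, Daskalakis and Kandiros [7] bound total variation by pairwise correlations for classical symmetric two-state models, even on different trees.

Bowden and Veitch [1] removed independence between siblings for loss. Their algorithm SLTD2 recovers the tree from infinite data on a generic subclass of JI models. Their finite-data algorithm, TrueTree, is a heuristic evaluated by simulation. It searches greedily because there are too many candidate sibling sets to examine.

Rank conditions are standard in phylogenetics [8, 9]. Cohen [10] uses rank tests to learn the tree of a quantum tensor network. That work needs no invertibility, but it assumes a gap across every wrong merge.

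### Goals and results

We ask what can be identified when siblings are arbitrarily dependent, and whether it can be found efficiently from finite data.

- **Infinite data.** Theorem 1 describes all finest fitting trees of a regular JI law. A link of a binary tree can be missing from one of them exactly when its two ends apply the same associative product.
- **Small marginals.** Theorem 2 shows that, for regular laws of degree at most $d$, marginals on $d^2$ receivers and the source control the whole law, even across different trees.
- **Finite data.** Theorem 3 gives a polynomial algorithm for regular laws of bounded degree, with no genericity assumption.
- **Deep trees.** Theorem 4 replaces the dependence on $\kappa$ by a local condition, for binary trees and fixed $q$.

The exact decomposition in Section 3 follows the classical theory of substitution decomposition [11, 12] and generalized associativity; see [13] for a related setting. The contributions here are the reduction of JI models to that theory, the probabilistic converse, and the quantitative results. Normalizing by observable matrices is an idea from spectral learning [5, 6, 14].

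## 2. Shared Transmission as an Operation

Let $W=\mathbb R^\Omega$, with standard basis $\delta_y$ and constant function $\mathbf 1$. Put $H_i=\operatorname{diag}(P_0)^{-1}P_{0i}$. Then $H_if=\mathbb E[f(X_i)\mid X_0]$ and $H_i\mathbf 1=\mathbf 1$.

**Definition (Transform).** The *transform* of a regular law is the multilinear map $\Phi:W^R\to W$ given by
$$\Phi(x)=\mathbb E\Big[\prod_{i\in R}(H_i^{-1}x_i)(X_i)\,\Big|\,X_0\Big].$$

The law is recovered by
$$P(\omega,y)=P_0(\omega)\,\Phi\big((H_i\delta_{y_i})_{i\in R}\big)(\omega).\tag{1}$$
These definitions, and Lemma 1 below, also apply to signed arrays for which $P_0$ has no zero entry and every $P_{0i}$ is invertible.

Write $x_U$ for $x$ with its entries outside $U$ replaced by $\mathbf 1$. Put $\Phi_U(x)=\Phi(x_U)$, regarded as a map on $W^U$. It depends only on $P_{0U}$.

The map $\Phi$ is *unital*: if all its arguments but one equal $\mathbf 1$, it returns the remaining argument. A *formula* on a tree is obtained by placing a unital multilinear map, called a *gate*, at each router and composing the gates along the tree.

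For $i\in B$, the *contraction* $c_{B,i}x$ has entry $\Phi(x_B)$ at $i$, has $\mathbf 1$ on $B\setminus\{i\}$, and agrees with $x$ elsewhere.

**Lemma 1 (Fundamental property).** A set $B$ is a module if and only if $\Phi=\Phi\circ c_{B,i}$ for one, or equivalently every, $i\in B$. A tree fits if and only if $\Phi$ is a formula on it. The gate at $v$ is then $\Phi_J$, where $J$ contains any one receiver from each child cluster of $v$.

*Proof.* By (1), $\Phi$ and $P$ differ by an invertible linear change in each coordinate. So $B$ is a module if and only if
$$\Phi(x)=G\big(F(x|_B),\,x|_{R\setminus B}\big)$$
for multilinear maps $G$ and $F$, with $F$ taking values in $W$. The contraction identity is a factorization of this form.

Conversely, given a factorization, put $h=G(\cdot,\mathbf 1,\dots,\mathbf 1)$. Then $\Phi(x_B)=h(F(x|_B))$. By unitality $h$ is onto, hence invertible. Thus $\Phi(x)$ depends on $x|_B$ only through $\Phi(x_B)$, which contraction preserves.

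If a tree fits, contracting the child clusters of $v$ gives $\Phi_{R(v)}=\Phi_J\big((\Phi_{R(c)})_{c\in c(v)}\big)$. Conversely, a formula factors through $W$ at each cluster. ∎

Setting arguments to $\mathbf 1$ shows that $\Phi_A$ is a formula on the tree $T|A$ induced on $A\subseteq R$.

### Approximate modules

For a vector or multilinear map, $\|\cdot\|$ denotes the largest absolute coefficient. We use $C$ for constants that depend only on $d$, and write $u\lesssim w$ for $u\le\kappa^Cw$. Put $s=d^2+1$, and call a set *small* if it has at most $s+d$ elements.

Let $|z|=\sum_\omega P_0(\omega)|z(\omega)|$. The definition of $\kappa$ gives
$$\|H_i^{-1}z\|_1\le\kappa|z|.\tag{2}$$
Taking $z=\mathbf 1$ gives $\kappa\ge q$, and taking $z=\delta_\omega$ gives $P_0(\omega)\ge1/\kappa$. Also $\|\Phi_U\|\lesssim1$ for small $U$.

Two consequences will be used repeatedly. A composition of boundedly many maps of norm $\lesssim1$ is Lipschitz in each of them, with constant $\lesssim1$. If small marginals of $P$ change by $\eta\le\kappa^{-C}$ in $\ell_1$, the corresponding $H_i^{-1}$ and $\Phi_U$ change by $\lesssim\eta$.

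**Definition (Defect).** For $B\subseteq U$, let
$$\partial_U(B)=\max_{i\in B}\|\Phi_U-\Phi_U\circ c_{B,i}\|,\qquad \partial_U(\emptyset)=0.$$
For $B\subseteq R$, let $\Delta(B)=\max_{|U|\le s}\partial_U(B\cap U)$.

**Lemma 2 (Overlap).** Let $U$ be small, let $B,B'\subseteq U$, and put $\zeta=\partial_U(B)+\partial_U(B')$.

- If $B\cap B'\ne\emptyset$, then $B\cap B'$ and $B\cup B'$ have defect $\lesssim\zeta$.
- If $B'\not\subseteq B$, then $B\setminus B'$ has defect $\lesssim\zeta$.

When $\zeta=0$, these conclusions hold for $U$ of any size.

*Proof.* Write $\approx$ for equality up to an error $\lesssim\zeta$. All inputs below have entries of norm $\lesssim1$. Contracting $B$ in two inputs gives the following rule, which holds for $B'$ too:

> If $x,x'$ agree outside $B$ and $\Phi(x_B)\approx\Phi(x'_B)$, then $\Phi(x)\approx\Phi(x')$.

Let $S$ be the set under consideration. Let $x$ consist of basis vectors, and let $x'=c_{S,i}x$. Then $x,x'$ agree outside $S$, and $\Phi(x_S)=\Phi(x'_S)$. We must show that $\Phi(x)\approx\Phi(x')$.

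*Intersection.* The inputs $x_{B'},x'_{B'}$ agree outside $B$, and their restrictions to $B$ are $x_S,x'_S$. The rule for $B$ gives $\Phi(x_{B'})\approx\Phi(x'_{B'})$. Now use the rule for $B'$.

*Union.* Choose $j\in B\cap B'$, and contract first $B$ and then $B'$ to $j$. This changes the value of $\Phi$ by $\lesssim\zeta$. It leaves $\mathbf 1$ on $S\setminus\{j\}$, and at $j$ a vector $z$ that depends only on $x_S$. Applying the same contractions to $x_S$ shows that $z\approx\Phi(x_S)$. Hence $\Phi(x)\approx\Phi(c_{S,j}x)$. The same holds for $x'$, and $c_{S,j}x=c_{S,j}x'$.

*Difference.* Choose $l\in B'\setminus B$, and contract $B'$ to $l$ in both $x_B$ and $x'_B$. The results are $x_S$ and $x'_S$, except that both have the entry $\Phi(x_{B\cap B'})$ at $l$. The rule for $B$ gives $\Phi(x_B)\approx\Phi(x'_B)$. Now use that rule again.

If $\zeta=0$, every step is an equality. ∎

## 3. Infinite Data: Identifiability

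We use the representation theorem for weakly partitive families [11, 12]. Suppose that a family of nonempty subsets of $R$ contains $R$ and the singletons. Suppose also that it contains the union, the intersection and both differences of any two overlapping members. Then the members overlapped by no other member are the clusters of a tree. Its internal nodes can be labelled *prime*, *linear* or *complete*, with the children of linear nodes ordered, so that the family consists of:

- the clusters of the tree;
- the unions of consecutive children of linear nodes;
- all unions of children of complete nodes.

We count nodes with two children as prime. By Lemma 2, the theorem applies to the modules of $P$. Call the resulting tree $T^*$.

**Theorem 1 (Classification of JI topologies).** Let $P$ be a regular JI law, of any degree.

(a) The finest fitting trees are obtained from $T^*$ by resolving each linear or complete node into a binary tree, respecting the order at linear nodes. In particular, there is only one if and only if all nodes of $T^*$ are prime.

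(b) The gate at a linear or complete node is $z_1*\cdots*z_t$, for an associative product $*$ on $W$ with unit $\mathbf 1$. The product is commutative if and only if the node is complete. If $T$ is binary, a link between two routers is absent from $T^*$ if and only if the gates at its ends are the same associative product, up to swapping arguments.

(c) Every formula is the transform of a regular JI model on the same tree. In particular, every $q$-dimensional unital associative real algebra occurs in (b).

(d) There is an $\varepsilon>0$, depending on $P$, with the following property. Let each receiver independently keep its symbol with probability $\varepsilon$, and otherwise draw a uniform one. This leaves the modules unchanged, and every fitting tree carries a JI model with exactly the resulting observed law.

*Proof.* (a) A cluster of $T^*$ overlaps no module, so it belongs to every finest tree. The remaining clusters are non-overlapping intervals or subsets of the children of linear or complete nodes. Such a family is maximal exactly when it is binary.

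(b) Choose receivers $1,\dots,t$, one from each child, in order. Every interval is a module of $\Phi_{\{1,\dots,t\}}$. For $a<b$, contracting $\{1,\dots,a\}$ and then $\{2,\dots,t\}$ gives
$$\Phi_{ab}=\Phi_{1b}=\Phi_{1t}.$$
Call this product $*$. Contracting either $\{1,2\}$ or $\{2,3\}$ in $\Phi_{123}$ gives $(x*y)*z=x*(y*z)$. Contracting initial intervals gives the stated gate.

If $*$ is commutative, every union of children is a module. Conversely, if $\{1,3\}$ is a module of the gate, moving an argument from $1$ to $3$ gives $x*y=y*x$.

A link of a binary $T$ that is absent from $T^*$ lies inside the resolution of a linear or complete node. Both its ends therefore apply $*$. Conversely, if both ends apply one associative product, rebracketing exhibits a module that overlaps the cluster of the link.

(c) Let $N_\varepsilon$ be the channel described in (d). It is invertible for $\varepsilon>0$, and $N_\varepsilon\delta_y\to\mathbf 1/q$ as $\varepsilon\to0$. Let the formula have gates $g_v$. Fix a positive source law and invertible stochastic matrices $G_i$.

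We will give each router $v$ the channel $H_v=N_{\varepsilon_v}$ from the source, and each receiver $i$ the channel $H_i=G_iN_\varepsilon$. Give the top link the kernel $H_v$ of the top router, and define
$$K_v(\omega;y)=\Big[H_v^{-1}g_v\big((H_c\delta_{y_c})_{c\in c(v)}\big)\Big](\omega).$$
The rows of $K_v$ sum to $1$, by unitality. With $\varepsilon_v$ fixed, its entries tend to $q^{-|c(v)|}$ as the parameters of the children tend to $0$. Choose the $\varepsilon_v$ from the top down, and choose $\varepsilon$ last. Then all kernels are positive.

By unitality and downward induction, the channel from the source to each node is the prescribed one. By Lemma 1, the gate of this model at $v$ is
$$\mathbb E\Big[\prod_{c\in c(v)}(H_c^{-1}z_c)(X_c)\,\Big|\,X_0\Big]=g_v(z).$$

(d) The added noise multiplies each receiver channel by $N_\varepsilon$ and leaves $\Phi$ unchanged. Apply the construction in (c) to each of the finitely many fitting trees, using the original source law, the original receiver channels as $G_i$, and a common small $\varepsilon$. By (1), the observed laws agree. ∎

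Without the noise in (d), fitting is a necessary condition for a tree to carry $P$. We do not claim that every fitting tree then admits nonnegative kernels.

**Example 1 (Loss).** Let $e$ be the indicator of the symbol $1$. Then $H_ie=p_ie$, so
$$\Phi_{ij}(e,e)=e/S(i,j),\qquad S(i,j)=\frac{p_ip_j}{\Pr(X_i=X_j=1\mid X_0=1)}.$$
Thus the shared transmission $S$ of [1] is the single structure constant of $\Phi_{ij}$. Every two-dimensional unital algebra is commutative, so linear nodes do not occur for $q=2$.

**Example 2 (A linear node).** Let $\Omega=\{\ell,\bullet,r\}$, with $X_0$ uniform and a noiseless top link. A binary router copies $\ell$ or $r$ to both children. On receiving $\bullet$, it sends $(\bullet,r)$ or $(\ell,\bullet)$, each with positive probability.

When the source sends $\bullet$, exactly one receiver gets it. Those to its left see $\ell$, and those to its right see $r$. Any positive law for that receiver can be produced on every binary tree with the given leaf order. For three receivers in order, the matrix defined by $\{1,3\}$ has rank $5$. Hence, for $m\ge3$, $T^*$ has a single linear node: the order is identifiable, but no bracketing is.

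**Example 3 (Pairs do not suffice).** Take a basis $\mathbf 1,u,v$ and the commutative product
$$u*u=v,\qquad v*v=v,\qquad u*v=0.$$
It is not associative, since $(u*u)*v\ne u*(u*v)$. Put it at every router of a binary tree, and use (c) with $G_i=I$ and a common $\varepsilon$. All binary trees then give the same marginals $P_{0ij}$. Yet $T^*=T$ for each of them, by (b). So for $q=3$ the topology can be identifiable although pairs of receivers say nothing about it.

## 4. From Small Marginals to the Whole Law

With finite data, a nearly associative gate can make the true tree impossible to find. We therefore need to compare models on different trees.

**Theorem 2 (Small marginals control the law).** Let $P$ be a regular JI law of degree at most $d$. Let $P'$ be a real array fitted by some tree $T'$ of degree at most $d$. Suppose that $\|P_{0U}-P'_{0U}\|_1\le\eta$ whenever $|U|\le d^2$. Then
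$$\|P-P'\|_1\le\kappa^Cm^2\eta,$$
provided that the right side is at most $1$.

For a multilinear map $F:W^A\to W$, define
$$|F|=\sum_{y\in\Omega^A}\big|F\big((H_i\delta_{y_i})_{i\in A}\big)\big|.$$
By (1), $|\Phi_A|=1$. Suppose that $e$ is multilinear in boundedly many arguments, and that $F_1,\dots,F_t$ use disjoint variables. Since $|z|\le\|z\|\le\kappa|z|$,
$$|e(F_1,\dots,F_t)|\lesssim\|e\|\prod_r|F_r|.\tag{3}$$

**Lemma 3 (Accumulation of errors).** Let $F$ be a formula with gates $g_v$ on a tree with leaves $A\subseteq R$. At each node let $G_v$ be a multilinear map of the variables below it, equal to the identity at leaves. Put $D_v=G_v-g_v((G_c)_{c\in c(v)})$ at routers. Then
$$|G_{\rm top}-F|\le|F|\Big(\prod_v(1+\kappa|D_v|)-1\Big).$$

*Proof.* Substitute $G_v=D_v+g_v((G_c)_c)$ from the top down, and expand. There is one term for each antichain $\mathcal H$ of routers. It is $F$ with the subformula at each $v\in\mathcal H$ replaced by $D_v$. The empty antichain gives $F$.

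By unitality, the same term is obtained by feeding the output of $D_v$ into one leaf $i_v$ below $v$, and feeding $\mathbf 1$ into the other leaves below $v$. Expand that output in the basis $(H_{i_v}\delta_z)_z$. By (2), the absolute coefficients, summed over $z$ and over the symbols below $v$, total at most $\kappa|D_v|$. Expand each $\mathbf 1$ as $\sum_zH_i\delta_z$. For fixed symbols at the leaves $i_v$, the remaining sum is at most $|F|$.

The term therefore has norm at most $|F|\prod_{v\in\mathcal H}\kappa|D_v|$. Sum over nonempty antichains. ∎

*Proof of Theorem 2.* We may take $C$ large enough that $P'$ has a transform $\Psi$. It is a formula on $T'$, and $\|\Psi_U-\Phi_U\|\lesssim\eta$ for $|U|\le d^2$.

*One router of $T'$.* Let it have cluster $A$, child clusters $A_1,\dots,A_t$ and gate $g$. Then $\|g\|\lesssim1$. Define the unital map
$$\Theta=g(\Phi_{A_1},\dots,\Phi_{A_t}).$$
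For $U\subseteq A$ we have $\Psi_U=g(\Psi_{U\cap A_1},\dots,\Psi_{U\cap A_t})$. Hence
$$\|\Theta_U-\Phi_U\|\lesssim\eta\qquad(U\subseteq A,\ |U|\le d^2).\tag{4}$$

Apply Lemma 3 on the true tree $T|A$, with $F=\Phi_A$ and $G_v=\Theta_{R(v)\cap A}$. Let a router $v$ of this tree have gate $\mu$ and child clusters $C_1,\dots,C_u$. Call the nonempty sets $A_r\cap C_j$ *cells*. There are at most $d^2$ cells. Now
$$\Phi_{A_r\cap R(v)}=\mu(\Phi_{A_r\cap C_1},\dots,\Phi_{A_r\cap C_u}),\qquad \Theta_{C_j}=g(\Phi_{A_1\cap C_j},\dots,\Phi_{A_t\cap C_j}),$$
where $\Phi_\emptyset=\mathbf 1$. So $D_v$ is a fixed multilinear map $e$ applied to the maps $\Phi_{\rm cell}$.

Choose $U$ with one receiver from each cell, and set all other variables to $\mathbf 1$. This identifies $e$ as
$$e=\Theta_U-\mu(\Theta_{U\cap C_1},\dots,\Theta_{U\cap C_u}).$$
The same expression with $\Phi$ in place of $\Theta$ is zero. Thus (4) gives $\|e\|\lesssim\eta$, and (3) gives $|D_v|\lesssim\eta$. Lemma 3 yields
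$$|\Theta-\Phi_A|\lesssim m\eta.\tag{5}$$

*All routers of $T'$.* Apply Lemma 3 on $T'$, with $F=\Psi$ and with $\Phi_A$ at the node whose cluster is $A$. By (5),
$$|\Phi-\Psi|\lesssim m^2\eta\,|\Psi|\le m^2\eta\,(1+|\Phi-\Psi|).$$
For $C$ large enough in the hypothesis, the last term can be absorbed. Hence $|\Phi-\Psi|\lesssim m^2\eta$.

Build $P''$ from $P_0$, the $H_i$ and $\Psi$ by (1). Then $\|P-P''\|_1=|\Phi-\Psi|$. Finally, $P'$ is obtained from $P''$ by applying to each of its $m+1$ coordinates a matrix within $\lesssim\eta$ of the identity. This adds an error $\lesssim m\eta$. ∎

**Corollary (Modules are local).** For a regular JI law of degree at most $d$, a nonempty set $B$ is a module if and only if $\Delta(B)=0$.

*Proof.* Modules have zero defect, by Lemma 1. Conversely, suppose that $\Delta(B)=0$, and fix $i\in B$. The map $\Psi=\Phi\circ c_{B,i}$ is a formula of degree at most $d$: graft $T|B$ onto leaf $i$ of $T|((R\setminus B)\cup\{i\})$. For $|U|\le d^2$, the zero defect on $U\cup\{i\}$ gives $\Psi_U=\Phi_U$. Theorem 2 with $\eta=0$, applied to the array built from $\Psi$ by (1), gives $\Psi=\Phi$. ∎

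## 5. Finite Data

### The algorithm

Take $N$ independent probes and a failure probability $0<\delta\le1/2$. Put
$$\eta=\sqrt{\log(m/\delta)/N}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical marginal on the source and a small set has $\ell_1$ error $\lesssim\eta$. The rest of the analysis is deterministic on this event.

Compute $\hat P_0$, $\hat H_i$ and $\hat\Phi_U$ from the empirical law. The maps $\hat\Phi_U$ are exactly unital. If $N\ge\kappa^C\log(m/\delta)$, all empirical defects on small sets are within $\tau=\kappa^{C_0}\eta$ of the true ones, for a suitable constant $C_0=C_0(d)$.

Call $B$ *accepted in $U$* if its empirical defect in $U$ is at most $\tau$. Every module of $\Phi_U$ is accepted. Every accepted set has true defect at most $2\tau$.

**Split$(A)$**, for $|A|\ge2$:

1. For each tuple $J=(j_1,\dots,j_t)$ of distinct elements of $A$, with $2\le t\le d$, do steps 2–4.
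2. For each $r$, form a digraph $\mathcal G_r$ on $A$. Draw $i\to j$ if some small $U\subseteq A$ containing $i,j,j_r$ has no accepted subset that contains $i,j_r$ and omits $j$.
3. Let $B_r$ be the set of vertices from which no element of $J\setminus\{j_r\}$ is reachable in $\mathcal G_r$. Paths of length zero count.
4. Keep $J$ if $j_r\in B_r$ for all $r$, and the $B_r$ cover $A$.
5. Choose any kept $J$. Set $A_r=B_r\setminus(B_1\cup\dots\cup B_{r-1})$.
6. While some $I\subset J$ with $2\le|I|<|J|$ is accepted in $J$, merge the parts represented by $I$. Retain just one element of $I$ in $J$.
7. Create a router with the resulting parts as its child clusters, and with gate $\hat\Phi_J$. Recurse on each part that is not a singleton.

Split$(R)$ returns a tree $\hat T$ and a formula $\Psi$. These define an array $\hat P$ by (1), using $\hat P_0$ and the $\hat H_i$.

**Lemma 4 (Finding siblings).** For every $A$, some tuple is kept. The partition created in step 7 satisfies
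$$\big\|\Phi_U-\Phi_J(\Phi_{U\cap A_1},\dots,\Phi_{U\cap A_t})\big\|\lesssim\tau\qquad(U\subseteq A,\ |U|\le s).\tag{6}$$

*Proof.* Let $C_1,\dots,C_t$ be the child clusters at the top of $T|A$, and choose $j_r\in C_r$. Each set $C_r\cap U$ is accepted in $U$, so no arc of $\mathcal G_r$ leaves $C_r$. Thus $C_r\subseteq B_r$, and this tuple is kept.

Now take any kept tuple. No arc of $\mathcal G_r$ leaves $B_r$, and $B_r\cap J=\{j_r\}$. Let $U$ be small, with $J\subseteq U\subseteq A$. For each $i\in B_r\cap U$ and $j\in U\setminus B_r$, there is an accepted set $B_{ij}\subseteq U$ that contains $i,j_r$ and omits $j$. Therefore
$$B_r\cap U=\bigcup_i\bigcap_jB_{ij}.$$
All these sets contain $j_r$, and their number is bounded in terms of $d$. Lemma 2 gives $\partial_U(B_r\cap U)\lesssim\tau$.

For $r'<r$, the set $B_{r'}$ contains $j_{r'}\notin B_r$. The difference case of Lemma 2 therefore gives $\partial_U(A_r\cap U)\lesssim\tau$. To obtain (6) for a set $U$ of size at most $s$, work in $U\cup J$ and contract each part to its representative.

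It remains to check a merge in step 6. Let $A_I$ be the union of the merged parts. In (6), contract $I$ inside $\Phi_J$, at a cost $\lesssim\tau$. The new argument is $\Phi_I$ applied to the maps $\Phi_{U\cap A_r}$ of the merged parts. By (6) for the set $U\cap A_I$, this is within $\lesssim\tau$ of $\Phi_{U\cap A_I}$. So (6) is preserved, and there are fewer than $d$ merges. ∎

**Theorem 3 (Correctness of Split).** Let $P$ be a regular JI law of degree at most $d$. Give the algorithm $d$, $\kappa$, $\delta$ and $N\ge\kappa^C\log(m/\delta)$ independent probes. It uses $N(qm)^{O(d^2)}$ arithmetic operations. With probability at least $1-\delta$:

(i) every cluster $B$ of $\hat T$ has $\Delta(B)\le\kappa^C\eta$;

(ii) every module that overlaps no cluster of $\hat T$ is a cluster of $\hat T$;

(iii) $\|\hat P-P\|_1\le\kappa^Cm^2\eta$, provided that the right side is at most $1$.

*Proof.* The running time follows by enumerating the small sets and the tuples.

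We first show that
$$\|\Psi_U-\Phi_U\|\lesssim\tau\qquad(|U|\le s).\tag{7}$$
This is exact for $|U|\le1$. Otherwise, let $A$ be the smallest cluster of $\hat T$ containing $U$. By unitality,
$$\Psi_U=\hat\Phi_J(\Psi_{U\cap A_1},\dots,\Psi_{U\cap A_t}),$$
and each set $U\cap A_r$ is smaller than $U$. So (7) follows from (6) by induction. The induction has at most $s$ levels, whatever the depth of $\hat T$.

The clusters of $\hat T$ are exact modules of $\Psi$, so (7) gives (i). By (1) and (7), the marginals of $\hat P$ on the source and at most $s$ receivers have error $\lesssim\tau$. Theorem 2 gives (iii).

For (ii), suppose that such a module $B$ is not a cluster of $\hat T$. Let $A$ be the smallest cluster containing it. Then $B$ is a union of at least two, but not all, of the children of $A$. The set $B\cap J$ is accepted in $J$, so step 6 could not have stopped. ∎

### Consequences

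**Topology.** Let $\gamma$ be the least value of $\Delta$ on a nonempty set that is not a module, capped at $1$. It is positive, by the Corollary. Parts (i) and (ii) show that
$$N\ge\kappa^C\gamma^{-2}\log(m/\delta)$$
probes give a finest fitting tree. If $T$ is binary and $T^*=T$, the output is $T$.

The guarantee also holds link by link. A module is recovered once every set overlapping it has $\Delta>\kappa^C\eta$, however ambiguous the rest of the tree may be.

**The law.** With no gap assumption, $\kappa^Cm^4\varepsilon^{-2}\log(m/\delta)$ probes give $\|\hat P-P\|_1\le\varepsilon$ for $\varepsilon\le1$.

The array $\hat P$ may have negative entries, but it yields an efficient sampler. Generate the observed symbols one at a time. At each step, use probabilities proportional to the positive parts of the marginal of $\hat P$ on the extended prefix, or arbitrary probabilities if these all vanish. The marginals are computed along the tree. For nonzero nonnegative vectors,
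$$\|u\|_1\,\Big\|\frac{u}{\|u\|_1}-\frac{v}{\|v\|_1}\Big\|_1\le2\|u-v\|_1.$$
Hence each step has expected total variation error at most $\|\hat P-P\|_1$ under $P$. The sampled law is within $(m+1)\|\hat P-P\|_1$ of $P$ in total variation.

## 6. Deep Binary Trees

The parameter $\kappa$ can grow exponentially with depth. For learning the law on a binary tree, a local condition is enough. Define the log-det distance [4] between two of the variables by
$$\lambda(u,v)=-\log\frac{|\det P_{uv}|}{\sqrt{\det\operatorname{diag}(P_u)\,\det\operatorname{diag}(P_v)}}\ \ge0.$$

**Theorem 4 (Learning at any depth).** Fix $q$ and $L\ge1$. Consider binary JI models in which:

- $\lambda(u,v)\le L$ whenever $u,v$ are siblings, or parent and child;
- every symbol has probability at least $m^{-L}$ at every node.

There is an algorithm using $\operatorname{poly}(m,1/\varepsilon,\log(1/\delta))$ independent probes and arithmetic operations that, with probability at least $1-\delta$, returns an efficient sampler within $\varepsilon$ of $P$ in total variation.

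The tree is unknown, and no lower bound on $\lambda$ is assumed. The proof cuts the tree into well-conditioned pieces. Its first step adapts the local methods of [15] to link lengths that may be negative. The gluing step follows the plan of [6].

*Proof.* Treat the source as a leaf, so there are $n=m+1$ leaves. Let each link carry the symbol at its lower end, except that the source link carries $X_0$. Identify leaves with their links.

Each link variable separates its two sides. The model is therefore JI with any leaf as source, and $\lambda$ is additive along paths of links. After doubling $L$, adjacent links have $\lambda\le L$. Considering the router at which three paths meet gives
$$\lambda(e,f)\le\lambda(e,g)+\lambda(g,f)+L.\tag{8}$$

Put $\Lambda=L\lceil\log_2n\rceil$. Each side of any link $e$ contains a leaf within distance $\Lambda$ of $e$. Pairs at distance $O(\Lambda)$ have joint matrices whose inverses have norm $\operatorname{poly}(n)$.

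At a router $v$ with links $e,f,g$, put
$$\alpha_v(e)=\tfrac12\big(\lambda(e,f)+\lambda(e,g)-\lambda(f,g)\big).$$
Then $|\alpha_v(e)|\le L$ and $\lambda(e,f)=\alpha_v(e)+\alpha_v(f)$. Let $\ell(e)$ be the sum of $\alpha_v(e)$ over the router ends of $e$. The distance between two leaves is the sum of $\ell$ along their path.

**Step 1: finding true links.** Put $\xi=L/(8n^2)$. Polynomially many probes estimate all leaf distances up to $30\Lambda$ within $\xi$, and give estimates above $29\Lambda$ for the others.

Join two leaves in a graph $G$ if their estimated distance is at most $4\Lambda$. Then $G$ contains all pairs within distance $3\Lambda$, and only pairs within distance $5\Lambda$. Some edge of $G$ crosses each link. By induction, each side of a link is connected in $G$: its two subtrees contain leaves within $2\Lambda+L\le3\Lambda$ of each other.

For a leaf $a$, let $N_a$ consist of the leaves at estimated distance at most $12\Lambda$ from $a$. By (8), all distances within $N_a$ are accurately estimated. Root $T|N_a$ at $a$. For distinct $i,j\in N_a\setminus\{a\}$, the quantity
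$$\tfrac12\big(\lambda(a,i)+\lambda(a,j)-\lambda(i,j)\big)$$
is the sum of $\ell$ from $a$ to the branch point of $i,j$. We know it within $2\xi$.

Sort these estimates, and cut the list at gaps larger than $4\xi$. Call the resulting groups *colours*. Pairs with the same branch point have the same colour. There are at most $n$ branch points, so two of the same colour have true values within $8n\xi=L/n$.

The colours determine the tree obtained from $T|N_a$ by contracting the links whose ends have the same colour [16]. Indeed, the colour of the top node is the unique colour whose removal disconnects the complete graph on the leaves below that node. The components are its child clusters, and we recurse.

Keep each resulting internal split that separates $a$ from a neighbour in $G$. It is induced by a true link $e$ with $\lambda(a,e)\le5\Lambda$. By (8), every edge of $G$ crossing $e$ has both ends within $11\Lambda$ of $a$, hence in $N_a$. Delete from $G$ the edges that cross the local split. The two remaining components are exactly the sides of $e$ in $T$.

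Doing this for every $a$ finds only true links. It also finds every internal link $e$ with $|\ell(e)|>L/n$. To see this, choose an edge $ab$ of $G$ crossing $e$. Each of the four subtrees adjacent to $e$ has a leaf within $2\Lambda$ of $e$, hence in $N_a$. Both ends of $e$ are therefore branch points of $T|N_a$. Their values differ by $\ell(e)$, so their colours differ.

**Step 2: learning the pieces.** Cut $T$ at the links found. The boundary links of a piece are cut links or leaf links. Its interior links have $|\ell|\le L/n$, so any two boundary links are within distance $3L$.

For each cut link $e$, fix an edge $a_eb_e$ of $G$ crossing it. Each adjacent piece uses the endpoint on the far side of $e$ as its *proxy* for $e$. A leaf link is its own proxy. The proxies of a piece are within distance $13\Lambda$ of one another.

Let $Q^0$ be the law of the boundary variables of a piece, and let $Q$ be the law of its proxies. Choose one boundary link as source. Both are then binary JI laws with $\kappa=\operatorname{poly}(n)$. Moreover, $Q$ is obtained from $Q^0$ by applying a channel $K_e$ to each coordinate, and $K_e^{-1}$ has polynomial norm.

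Run Split on the proxies, obtaining $\hat Q$. By (7), its marginals on the source and at most four receivers have error at most $\operatorname{poly}(n)\eta$. For the analysis only, apply all the maps $K_e^{-1}$ to $\hat Q$, obtaining $\hat Q^0$. These maps preserve flattening ranks and commute with marginalization. So $\hat Q^0$ is fitted by a binary tree, and the same marginals are within $\operatorname{poly}(n)\eta$ of those of $Q^0$. Theorem 2 gives
$$\|\hat Q^0-Q^0\|_1\le\operatorname{poly}(n)\eta.\tag{9}$$

**Step 3: gluing.** Form $\hat P$ by contracting the arrays $\hat Q$ along the cut links. On each cut link $e$, insert the inverse of the empirical matrix of $P_{a_eb_e}$.

The true matrix is $K_{a_e}^{\mathsf T}\operatorname{diag}(P_e)K_{b_e}$, where $K_{a_e}$ and $K_{b_e}$ are the channels from $e$ to its two proxies. Thus $\hat P$ is also the contraction of the arrays $\hat Q^0$ with matrices within $\operatorname{poly}(n)\eta$ of $\operatorname{diag}(P_e)^{-1}$. The corresponding exact contraction is $P$.

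Root the tree of pieces, and multiply each non-root piece by the matrix on the link above it. By (9), each row of the result is within $\varepsilon'=\operatorname{poly}(n)\eta$, in $\ell_1$, of the true conditional law. The root piece satisfies the same bound. Composing at most $n$ such kernels gives
$$\|\hat P-P\|_1\le(1+\varepsilon')^n-1.$$
Take $\eta=\varepsilon/\operatorname{poly}(n)$ small enough, and use the sampler of Section 5. ∎

## 7. Summary

For regular laws, dependence between siblings leaves only one source of ambiguity among the finest fitting trees, namely an associative law. For bounded degree, coming close to that ambiguity does not obstruct efficient learning of the observed law.

Some nonsingularity is needed for efficient learning if parity with noise is hard. A router that maps a bit $z$ to $(u,u\oplus z)$, with $u$ uniform, is JI. Trees of such routers generate uniform bits of prescribed parity, so the reduction of [6] applies already for $q=2$.

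Three restrictions remain:

- Hidden and observed nodes use alphabets of the same size.
- Theorem 4 covers only binary trees.
- The learned law is given by a signed tree network and a sampler, whereas the classical algorithm of [6] returns stochastic kernels.
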